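# Optimal Probability Weighting for Black-Box Private Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the privacy cost of selecting a good output from repeated runs of a differentially private mechanism, the primitive behind private hyperparameter tuning. For every $f$-DP guarantee, one integral inequality decides which combinations of privacy, target quantile, failure probability and number of runs a black-box algorithm can achieve, up to an explicit slack in its endpoints. The proof treats a selection rule as a probability weighting function and optimizes its derivative, following the viewpoint of Lepel and Barakat's policy gradient analysis of cumulative prospect theory. For Gaussian and zero-concentrated privacy we obtain the exact leading constant. For example, raising the probability of a better-than-median output from $1/2$ to $1-\delta$ multiplies $\varepsilon$ by $\sqrt{e/(e-2)}\approx1.945$ as $\delta\to0$, and no algorithm does better. The best earlier guarantee that we know of is $3.33$.

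## 1 Introduction

A private learning algorithm is rarely run once. It is run many times, with different hyperparameters and seeds, and only the best model is published. Composition theorems charge for every run. Liu and Talwar (2019) showed that a random number of runs is much cheaper: the best of geometrically many $\varepsilon$-DP runs is $3\varepsilon$-DP.

Training algorithms usually add Gaussian noise, so their privacy is described by a curve. Papernot and Steinke (2022) extended random repetition to this setting and compared several distributions for the number of runs. Koskela et al. (2024) sharpened the accounting and proposed another distribution. These works analyze particular algorithms, and they leave the design problem open. *Given the privacy curve of one run, what is the best way to select, and what does it cost?*

We approach this question through rank-dependent decision theory. Lepel and Barakat (2026) study objectives in which survival probabilities pass through a weighting function $w$. They show that the sensitivity of such an objective to the underlying distribution is governed by the weights $w'$, which can be attached to order statistics. A selection rule is also a weighting function, and privacy is a bound on its sensitivity. In their problem $w$ is given. In ours it is the unknown.

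**Contributions.**

**(i) A criterion for every privacy curve.** For every $f$-DP guarantee, we give an integral inequality that is necessary and sufficient for black-box selection, up to an explicit slack (Theorem 2). Necessity holds for all algorithms, including those that stop adaptively or do not return the best run.

**(ii) An optimal repetition law.** Sufficiency is attained by returning the best of $K$ runs, where $K$ is an explicit mixture of Poisson variables built from the privacy curve (Algorithm 1 and Corollary 3).

**(iii) Sharp constants for Gaussian noise.** For Gaussian DP and zCDP, we find the leading constant of the optimal $\varepsilon$ as a function of the quantile, the confidence and the number of runs (Theorem 4). It is strictly below the earlier guarantee whenever the failure probability is a positive power of $\delta$.

**Closest related work.** The guarantees that we improve are Corollary 4 of Papernot and Steinke (2022) and Theorem 5.2 of Koskela et al. (2024). Both use a truncated negative binomial number of runs. The high-confidence better-than-median task is due to Cohen et al. (2023). For pure DP our criterion reduces to the trade-off familiar from these papers, and we claim nothing new in that case.

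## 2 From Private Training to Private Selection

### 2.1 Privacy Curves, Weighting Functions and Notation

**Privacy.** Let $f$ be a symmetric trade-off function (Dong et al., 2022). That is, $f:[0,1]\to[0,1]$ is convex, continuous and nonincreasing, $f(s)\le1-s$, and $t\ge f(s)$ if and only if $s\ge f(t)$. We exclude the trivial case $f(s)=1-s$ and put $g(q):=f(1-q)$. A pair of distributions $(P,Q)$ is *$f$-DP* if every event $S$ satisfies
$$Q(S)\ge g(P(S))\quad\text{and}\quad P(S)\ge g(Q(S)).\tag{1}$$
A mechanism is $f$-DP if its output laws on neighboring datasets form such pairs. The property is preserved by randomized post-processing.

**Privacy curve.** Define
$$\sigma(x):=\log\frac{e^{-x}}{g(e^{-x})}\in(0,\infty],\qquad x>0.$$
This function is continuous, and it is nondecreasing because $g$ is convex with $g(0)=0$. An event of probability at least $e^{-x}$ shrinks by at most a factor $e^{\sigma(x)}$. Integrating over level sets, every $[0,1]$-valued function $\varphi$ therefore satisfies
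$$\mathbb E_P\varphi\le e^{\sigma(x)}\,\mathbb E_Q\varphi+e^{-x}\tag{2}$$
whenever $\sigma(x)<\infty$, and likewise with $P$ and $Q$ exchanged.

**Ranks and weights.** Each output $Y$ has a real score, and ties are broken by independent uniform labels. The *rank* $R_P(Y)$ is the probability that a fresh draw from $P$ beats $Y$. It is uniform under $P$. A selection rule has *weighting function* $w$ if its output lies in $S$ with probability
$$P_w(S)=\mathbb E_P\big[\mathbf 1_S(Y)\,w'(R_P(Y))\big].\tag{3}$$
Any remaining probability goes to a failure symbol $\bot$. The best of $K$ runs has $w'(q)=\mathbb E[K(1-q)^{K-1}]$. For $K\sim\mathrm{Poisson}(n)$ this is $ne^{-nq}$.

### 2.2 Problem Formulation

A *selection algorithm* draws independent samples from an unknown $P$, decides when to stop, and returns one of the samples or $\bot$. We call $(\varepsilon,\delta,p,\beta,m)$ *achievable* if some selection algorithm has the following properties.

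- **Privacy.** Its output laws on every $f$-DP pair are $(\varepsilon,\delta)$-indistinguishable.
- **Accuracy.** For every $P$, with probability at least $1-\beta$ it returns a sample whose score is strictly exceeded with $P$-probability at most $p$.
- **Cost.** For every $P$, it draws at most $m$ samples in expectation.

Throughout, $\varepsilon>0$, $0<p\le1/2$, $0<\delta\le\beta\le1/2$ and $1\le m<\infty$. We write
$$A:=\log(1/p),\qquad B:=\log(1/\beta),\qquad L:=\log(1/\delta).$$

**Challenges.** Under pure DP, all events obey the same ratio bound. Under a general curve, rare events leak more. Selection amplifies rare events, so the weights determine which part of the curve the algorithm pays for. A lower bound must also cover algorithms that use the numerical scores and so have no weighting function.

**Scope of this work.** As in Papernot and Steinke (2022), there is one base mechanism, which may draw its own hyperparameters at random. The algorithm must work for arbitrary scores. Our lower bound does not cover algorithms that are given a target score or are tailored to a small known score range.

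### 2.3 Peculiarities of Rank-Weighted Selection

**Two channels of leakage.** Suppose the outputs are $1<\dots<n$, and let $G_j=P(Y\ge j)$. Then
$$P_w(S)=\sum_j\big(\mathbf 1_S(j)-\mathbf 1_S(j-1)\big)\,w(G_j).$$
This is the finite sum that Lepel and Barakat differentiate, with signed utility increments. For a smoothly parametrized $P$, their calculation gives $\nabla P_w(S)=\mathbb E[\phi_S(Y)\nabla\log P(Y)]$, with marginal valuation
$$\phi_S(i)=\mathbf 1_S(i)\,w'(G_i)-\sum_{j\in S,\ j<i}\big(w'(G_{j+1})-w'(G_j)\big).$$
The first term is the effect of moving mass into $S$. The second is the effect of moving mass into outputs that outrank $S$. A neighboring dataset can use both channels at once.

**Every algorithm obeys the constraints of a weighting function.** The next result is the finite version of this observation. In it, an event of mass $\pi$ shrinks to $g(\pi)$ while its rank scale moves from $q$ to $q'$.

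**Proposition 1 (Reduction to weighting functions).** *If $(\varepsilon,\delta,p,\beta,m)$ is achievable, there is a nondecreasing $w:[0,1]\to[0,1]$ with $w(p)\ge1-\beta$ and $w(q)\le mq$ for all $q$, such that $D_\theta(q):=(w(q)-w(\theta q))/q$ satisfies*
$$\pi\,D_\theta(q)\le e^\varepsilon g(\pi)\,D_\theta(q')+\delta\tag{4}$$
*whenever $\theta\in[0,1)$, $\pi>0$ and $g(q')+\pi\le q\le q'\le1$.*

The proof is in Appendix A.

## 3 Optimal Weighting for Private Selection

### 3.1 The Selection Criterion

Define
$$I(s,t):=\int_s^t\frac{dy}{(\varepsilon-\sigma(y))_+},\qquad J(s,t):=\int_s^t\frac{dx}{\sigma(x)},$$
where $1/0=\infty$ and both integrals are zero if $t\le s$. Let
$$Z:=\min\big\{\log 4m,\ \inf\{x\ge A:\sigma(x)\ge\varepsilon+1\}\big\},\qquad\sigma_0:=\min\{1,\sigma(1/6)\},$$
$$M:=\frac{2+\varepsilon+L+Z}{\sigma_0},\qquad\xi:=4(1+\varepsilon)\log M.$$

**Theorem 2 (Criterion for black-box selection).** *Assume $L\ge2\xi$.*

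*(a) If some $z\in[A,Z]$ satisfies*
$$I(L+A-B,\ L+z)\le J(A+\xi,\ z),\tag{5}$$
*then Algorithm 1 achieves $(\varepsilon,\delta,p,\beta,m)$. This part holds for any continuous nondecreasing $\sigma>0$ and all pairs that satisfy (2) in both directions.*

*(b) If any algorithm achieves $(\varepsilon,\delta,p,\beta,m)$, then some $z\in[A,Z]$ satisfies*
$$I(L+A'-B+\xi,\ L+z-\xi)\le J(A'-\tfrac12,\ z)\qquad\text{for all }A'\in[\log2,A].\tag{6}$$

The proof is in Appendix B. Three comments help to read the statement.

- **The two conditions match.** At $A'=A$ they differ only by endpoint shifts of order $\xi$. For fixed $f$ and $\varepsilon$ we have $\xi=O(\log\log(m/\delta))$, while the endpoints are on the scale $\log(m/\delta)$.

- **Interpretation.** A neighboring dataset moves the log-rank $x$ by $\sigma(x)$, so $J$ counts the moves from rank $p$ to rank $e^{-z}$. Where the weight is $w'=e^{y-L}$, events of base probability $e^{-y}$ become visible at level $\delta$. They cost $\sigma(y)$, which leaves $\varepsilon-\sigma(y)$ per move for the growth of $\log w'$. Thus $I$ counts the moves needed to raise the weight from $\beta/p$ to $e^z$.

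- **Pure DP.** For an $\varepsilon_0$-DP base, $\sigma=\varepsilon_0$ on $[\log2,\infty)$. With $\varepsilon=(2+\eta)\varepsilon_0$ and the slack ignored, the criterion reads $z\ge A+B/\eta$. This is the familiar cost of about $p^{-1}\beta^{-1/\eta}$ runs.

**Corollary 3 (One algorithm suffices).** *Suppose that some algorithm achieves $(\varepsilon,\delta,p,\beta,m)$, with $p,\beta\le e^{-4\xi}/2$. Then Algorithm 1 achieves $(\varepsilon,\,e^{\xi}\delta,\,e^{2\xi}p,\,e^{4\xi}\beta,\,m)$.*

Here $\varepsilon$ and $m$ are unchanged. For fixed $f$ and $\varepsilon$, the other parameters lose only a factor polylogarithmic in $m/\delta$.

### 3.2 The Ladder Algorithm

Let $\bar\sigma(x):=\sigma(\max\{x,A\})$ for real $x$.

> **Algorithm 1 (Poisson ladder).**
>
> 1. Let $z$ be the smallest solution of (5). Set $k=\lceil(L+z)/\sigma(z)\rceil$ and $\kappa=e^{-\varepsilon-1}/M$.
> 2. For $i=0,\dots,k$, define $x_i$ and $y_i$ by
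> $$\int_{x_i}^{z}\frac{du}{\bar\sigma(u)}=i=\int_{y_i}^{L+z}\frac{du}{\varepsilon-\bar\sigma(u)}.$$
> 3. Draw a level $i$ with probability $\omega_i\propto\exp(y_i-x_i+i\kappa)$.
> 4. Draw $K\sim\mathrm{Poisson}(n_i)$, where $n_i=\kappa e^{x_i}$.
> 5. Run the base mechanism $K$ times. Release only the best output, or $\bot$ if $K=0$.

**Comparison to negative binomial repetition.** A negative binomial variable is also a Poisson mixture. Below its cutoff, its mixing weights grow like a fixed power $\eta$ of the Poisson mean. In Algorithm 1 the local exponent is essentially
$$\frac{\varepsilon-\sigma(x)-\sigma(y)}{\sigma(x)}.$$
This is constant under pure DP. Under Gaussian noise it is much larger at the low levels, where both leakage channels are weak. The algorithm can therefore make short, unreliable searches far less likely at the same privacy cost.

## 4 Sharp Constants for Gaussian and Concentrated Privacy

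Let $\bar\Phi$ be the standard normal survival function. Gaussian DP with parameter $\mu$, or $\mu$-GDP, is the case $g(\bar\Phi(t))=\bar\Phi(t+\mu)$. A pair is $\rho$-zCDP if its Rényi divergences of every order $\lambda>1$ are at most $\rho\lambda$ in both directions.

We use two standard facts. First, $\mu$-GDP implies $\mu^2/2$-zCDP (Dong et al., 2022). Second, $\rho$-zCDP implies $(\rho+2\sqrt{\rho x},e^{-x})$-DP for all $x>0$ (Bun and Steinke, 2016). To first order, a single run thus costs $\mu\sqrt{2L}$.

**Theorem 4 (Optimal privacy overhead).** *Let $\delta\to0$, with $\mu\le1$, $\log(1/\mu)=o(L)$ and*
$$A/L\to a^2,\qquad B/L\to b^2,\qquad(\log m)/L\to r^2,$$
*where $0\le a<r\le\infty$, $0\le b\le1$ and $a+b>0$. Let $\varepsilon^*$ be the infimum of the achievable $\varepsilon$, either for $\mu$-GDP or for $\mu^2/2$-zCDP base mechanisms. Then*
$$\varepsilon^*=(C+o(1))\,\mu\sqrt{2L},$$
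*where, with $v_0:=\sqrt{1+a^2-b^2}$,*
$$C:=\inf\Big\{c:\ \int_{v_0}^{\sqrt{1+u^2}}\frac{v\,dv}{(c-v)_+}\le u-a\ \text{ for some }u\in(a,r)\Big\}.\tag{7}$$
*In particular:*

1. *If $b=0$, then $C=a+\sqrt{1+a^2}$.*
2. *If $b>0$ and $r=\infty$, then $C$ is the unique root above $a+\sqrt{1+a^2}$ of*
$$c-a-v_0=c\log\frac{2c(c-v_0)}{c^2-1}.\tag{8}$$
*The value is the same for every $r>(C^2-1)/(2C)$.*
3. *If $p=1/2$, $\beta=\delta$ and $m\ge\delta^{-0.513}$, then $C=\sqrt{e/(e-2)}$.*

The proof is in Appendix C. The lower bound holds however fast $m$ grows.

**Comparison to the earlier guarantee.** For the truncated negative binomial law with parameters $\eta>0$ and $\gamma$, Corollary 4 of Papernot and Steinke (2022) converts to
$$\varepsilon=\mu\sqrt{2(L+\log\mathbb EK)}+(1+\eta)\mu\sqrt{2\log(1/\gamma)}-\eta\mu^2/2.$$
Theorem 5.2 of Koskela et al. (2024) has the same leading term. For $\gamma\le p$, this law has mean of order $1/\gamma$ and failure probability of order $(\gamma/p)^\eta$. Writing $\gamma=\delta^{u^2}$, the best constant obtainable from these guarantees is
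$$C_{\rm NB}=\inf_{a<u<r}\Big\{\sqrt{1+u^2}+u+\frac{b^2u}{u^2-a^2}\Big\}.$$

**Proposition 5.** *If $b>0$, then $C<C_{\rm NB}$. If $b=0$, then $C=C_{\rm NB}$.*

## 5 Numerical Illustration

The table evaluates the two limiting constants. These are values of the formulas above, not simulations at a finite $\delta$.

| Quantile $p$ | Failure probability $\beta$ | Expected runs $m$ | Earlier $C_{\rm NB}$ | Optimal $C$ |
|---|---|---|---|---|
| $1/2$ | $\delta$ | unrestricted | 3.33 | **1.95** |
| $1/2$ | $\delta$ | $\delta^{-1/4}$ | 3.62 | **2.05** |
| $1/2$ | $\delta$ | $\delta^{-1/16}$ | 5.28 | **2.84** |
| $\delta$ | $\delta$ | unrestricted | 4.50 | **3.64** |
| $\delta$ | $1/2$ | unrestricted | 2.41 | **2.41** |

For the better-than-median task, the ladder with $\delta^{-1/16}$ runs has a smaller constant than the earlier guarantee has with any number of runs. The last row shows that the earlier algorithm is already optimal to first order at constant confidence.

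## 6 Related Work

Liu and Talwar (2019) introduced selection from private candidates and showed that a factor of two is essentially unavoidable in their pure-DP setting. Papernot and Steinke (2022) and Koskela et al. (2024) analyze random repetition through the derivative of the generating function of $K$, which is $w'$ in (3). Xiang et al. (2026) audit the same algorithm and analyze it with $f$-DP. Small examples resembling our three-point pair appear in this literature as tests of particular analyses. We chain such pairs across scales to constrain every algorithm.

Cohen et al. (2023) and Ghazi et al. (2025) hide a random participation rate and shift it in the privacy proof, much as the sparse vector technique shifts its threshold. Our comparison of adjacent levels is an argument of that kind. What is new is the choice of levels and weights from the privacy curve, together with the matching converse.

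The use of Ramsey's theorem to make an algorithm comparison-based is classical (Moran et al., 1985), and Alon et al. (2019) applied it to privacy lower bounds. Chaturvedi et al. (2026) study the related problem of generalized private testing. Leeman and Manurangsi (2025) study a different selection problem, in which low-sensitivity scores are accessed through Gaussian queries.

## 7 Conclusion

Treating selection as probability weighting reduces its design to a growth condition on $w'$. This gives matching bounds for every $f$-DP guarantee and exact leading constants for Gaussian noise.

We have not optimized the slack $\xi$, and we do not claim a numerical improvement at moderate values such as $\delta=10^{-6}$. Finding the lower-order terms is a natural next step. Another is to treat tuning algorithms that choose each hyperparameter from the results of earlier runs.

## A Proof of Proposition 1: Reduction to Weighting Functions

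We use only distributions on $\mathbb N$, with each output equal to its score.

**Step 1: weights on order statistics.** Fix an integer $N$. Truncate the algorithm so that it returns $\bot$ if it asks for more than $N$ samples. By Markov's inequality, this changes each probability by at most $m/N$.

For an $N$-element set $U\subset\mathbb N$, let $\alpha_j(U)$ be the probability that the truncated algorithm returns the $j$-th largest element when fed $U$ in uniformly random order. Color $U$ by the vector $(\lfloor N^2\alpha_j(U)\rfloor)_{j\le N}$. There are finitely many colors, so Ramsey's theorem gives an infinite $V\subset\mathbb N$ whose $N$-element subsets all have the same color.

Fix one such subset and call its vector $\alpha$. Then $\|\alpha(U)-\alpha\|_1\le1/N$ for every $N$-element $U\subset V$. Define the nondecreasing polynomial
$$w_N(q):=\sum_{j=1}^N\alpha_j\Pr\big(\mathrm{Bin}(N,q)\ge j\big).$$
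Consider the rule that returns the $j$-th largest of $N$ samples with probability $\alpha_j$. It outputs $y$ with probability
$$P_{w_N}(y)=w_N(P(Y\ge y))-w_N(P(Y>y)).$$

Let $P$ be supported on $V$, with atoms of mass at most $N^{-3}$. With probability at least $1-1/N$ the $N$ samples are distinct, and given their set, their order is uniform. Hence, for every $S\subset V$, the original algorithm satisfies
$$\big|\Pr(\text{output}\in S)-P_{w_N}(S)\big|\le\zeta_N:=(m+2)/N.\tag{9}$$

**Step 2: accuracy and cost.** The output must be one of the samples, so
$$\Pr(\text{output}\in S)\le\sum_{t\ge1}\Pr(\text{sample }t\text{ is drawn})\,P(S)\le mP(S).$$
Take $P$ uniform on $n$ points of $V$, apply (9) to sets of top points, and let $n\to\infty$. This gives $w_N(q)\le mq+\zeta_N$. Accuracy gives $w_N(p)\ge1-\beta-\zeta_N$ in the same way.

**Step 3: a three-point pair.** Let $\pi,q,q'$ be as in the statement. On three types, called *marked*, *rival* and *low*, put
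$$P=(\pi,\ q-\pi,\ 1-q),\qquad Q=(g(\pi),\ q'-g(\pi),\ 1-q').$$
By the symmetry of $f$, condition (1) holds for an event if and only if it holds for its complement. It therefore suffices to check three events. In each case, the inequality that we do not display follows from $g(s)\le s$.

- For $S=\{\text{marked}\}$, we have $P(S)\ge Q(S)=g(P(S))$.
- For $S=\{\text{rival}\}$, we have $Q(S)\ge P(S)\ge g(q')\ge g(Q(S))$.
- For their union, we have $Q(S)\ge P(S)\ge g(q')=g(Q(S))$.

So the pair is $f$-DP.

**Step 4: interleaving.** Split each type uniformly into $n$ points of $V$. From the top down, alternate marked and rival points, and put the low points last. This is a post-processing, so the pair remains $f$-DP.

Let $S$ consist of the marked points whose index $i$, counted from the top, exceeds $\theta n$. As $n\to\infty$,
$$P_{w_N}(S)=\sum_{\theta n<i\le n}\Big[w_N\Big(\frac{(i-1)q+\pi}{n}\Big)-w_N\Big(\frac{(i-1)q}{n}\Big)\Big]\longrightarrow\pi\,\frac{w_N(q)-w_N(\theta q)}{q}.$$
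The same formula holds under $Q$, with $g(\pi)$ and $q'$ in place of $\pi$ and $q$. Privacy and (9) now give (4) for $w_N$, with $\delta$ replaced by $\delta+(1+e^\varepsilon)\zeta_N$.

By Helly's selection theorem, a subsequence of the monotone functions $w_N$ converges pointwise on $[0,1]$. Its limit has all the stated properties. ∎

## B Proofs for Section 3

The assumption $L\ge2\xi\ge8\log(L+2)$ forces $L>26$. We will use the consequences
$$\log M>3,\qquad\delta<1/16,\qquad\sigma_0\ge2/M,\qquad e^\xi\ge e^\varepsilon M^4.$$

### B.1 Proof of Theorem 2(a): Sufficiency

**The ladder.** The left side of (5) is positive, so its smallest solution satisfies $z>A+\xi$. This solution also satisfies
$$\sigma(z)+\sigma(L+z)\le\varepsilon.\tag{10}$$
Otherwise $1/\sigma(u)<1/(\varepsilon-\sigma(L+u))_+$ for all $u$ just below $z$, and a smaller $z$ would satisfy (5).

Extend Step 2 of the algorithm to real indices $t\ge0$, which gives curves $x_t$ and $y_t$. They decrease at speeds $\bar\sigma(x_t)$ and $\varepsilon-\bar\sigma(y_t)$. By (10),
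$$\bar\sigma(x_t)\le\sigma(z)\le\varepsilon-\bar\sigma(y_t).$$
Hence $y_t-x_t$ is nonincreasing, starting from $L$, and $y_k\le0$. Monotonicity of $\bar\sigma$ gives
$$x_i-x_{i+1}\ge\bar\sigma(x_{i+1}),\qquad y_i-y_{i+1}\le\varepsilon-\bar\sigma(y_{i+1}).\tag{11}$$

We have $k+1\le M$ and $k\kappa\le1$. The normalizer of the weights $\omega_i$ is at least its first term, $e^L$. With $H_i:=\omega_in_i$, it follows that
$$\omega_i\le e^{1+y_i-x_i-L},\qquad H_i\le\frac{\delta}{M}\,e^{y_i-\varepsilon},\qquad\frac{H_i}{H_{i+1}}=e^{y_i-y_{i+1}-\kappa}.\tag{12}$$

**Privacy.** The algorithm has weights $w'(q)=\sum_iH_ie^{-n_iq}$. Inequality (2) holds for every real $x$ with $\bar\sigma$ in place of $\sigma$, because for $x<A$ it follows from the case $x=A$.

Apply it at $x_{i+1}$ to the event that a fresh run beats a given output. This gives $R_Q\le e^{\bar\sigma(x_{i+1})}R_P+e^{-x_{i+1}}$. Multiplying by $n_{i+1}$ and using (11), we get, pointwise,
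$$n_{i+1}R_Q\le n_iR_P+\kappa.\tag{13}$$

Fix a set $S$ of outputs and an index $i<k$. Apply (2) at $y_{i+1}$ to $\varphi=\mathbf 1_Se^{-n_iR_P}$, and then use (11)–(13):
$$
\begin{aligned}
H_i\,\mathbb E_P\big[\mathbf 1_Se^{-n_iR_P}\big]
&\le H_ie^{\bar\sigma(y_{i+1})}\,\mathbb E_Q\big[\mathbf 1_Se^{-n_iR_P}\big]+H_ie^{-y_{i+1}}\\
&\le e^{\varepsilon-\kappa}H_{i+1}\,\mathbb E_Q\big[\mathbf 1_Se^{-n_iR_P}\big]+\delta/M\\
&\le e^{\varepsilon}H_{i+1}\,\mathbb E_Q\big[\mathbf 1_Se^{-n_{i+1}R_Q}\big]+\delta/M.
\end{aligned}
$$
The term $i=k$ is at most $H_k\le\delta/M$. Summing the $k+1\le M$ terms gives $P_w(S)\le e^\varepsilon Q_w(S)+\delta$. The symbol $\bot$ has the same probability under both laws, and the argument is symmetric in $P$ and $Q$.

**Cost.** We have $\mathbb EK\le n_0=\kappa e^z\le4\kappa m\le m$.

**Accuracy.** At level $i$, the number of runs of rank at most $p$ is $\mathrm{Poisson}(n_ip)$. The failure probability is therefore at most $\sum_i\omega_ie^{-n_ip}$. Let $\tau=J(A+\xi,z)$, so that $x_\tau=A+\xi$. By (5), $y_\tau\le L+A-B$.

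- If $i\le\tau$, then $n_ip\ge\kappa e^\xi\ge M\ge\log(2/\beta)$. These levels contribute at most $\beta/2$.
- If $i>\tau$, then $y_i-x_i\le y_\tau-x_\tau\le L-B-\xi$. By (12), these levels have total probability at most $Me^{1-\xi}\beta\le\beta/2$. ∎

### B.2 Proof of Theorem 2(b): Necessity

Let $w$ be given by Proposition 1.

**Step 1: locating the mass.** We claim that $w(e^{-Z})\le1/4$. If $Z=\log4m$, this follows from $w(q)\le mq$.

Otherwise $\sigma(Z)\ge\varepsilon+1$. Apply (4) with $q=q'=e^{-Z}$, $\pi=q/2$ and $\theta=0$. This is allowed because $g(q)\le q/e$. Since $g(\pi)\le e^{-\varepsilon-1}\pi$, we get $w(q)/2\le w(q)/(2e)+\delta$. Hence $w(q)\le4\delta\le1/4$.

Since $w(e^{-A})\ge1/2$, it follows that $Z>A$ and that $\sigma<\varepsilon+1$ on $(0,Z)$. Cover $[A,Z]$ by $\lceil2(Z-A)\rceil\le2M$ consecutive intervals of length $1/2$. The left endpoint $z\in[A,Z)$ of one of them satisfies
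$$w(e^{-z})-w(e^{-z-1/2})\ge\frac1{8M}.\tag{14}$$

We show that this $z$ satisfies (6). Fix $A'\in[\log2,A]$ and put
$$x_0=A'-\tfrac12,\qquad\tau=J(x_0,z),\qquad\bar y=L+z-\xi.$$
Since $x_0>1/6$, we have $\tau\le z/\sigma_0\le M$. Suppose for a contradiction that
$$I(L+A'-B+\xi,\ \bar y)>\tau.\tag{15}$$

**Step 2: a chain of ranks.** On $[x_0,z]$, the map $x\mapsto x+(1-1/M)\sigma(x)$ is continuous and strictly increasing, and it moves each point by at least $\sigma_0/2$. Working backward from $z$, we obtain $x_0<x_1<\dots<x_k=z$ with
$$x_j-x_{j-1}\le(1-1/M)\,\sigma(x_{j-1}),\quad\text{with equality for }j\ge2.\tag{16}$$
The increments are nondecreasing, so this sequence is convex. Using $s\ge1+\log s$ and $\sigma(z)/\sigma(x_1)\le M$,
$$\frac{\tau}{1-1/M}\ge\sum_{j=2}^k\frac{\sigma(x_{j-1})}{\sigma(x_j)}\ge k-1-\log M.$$
The left side is at most $\tau+2$. Therefore $k\le\tau+2\log M$, and $k+1\le2M$.

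**Step 3: a chain of rare events.** We construct a concave sequence $y_0,\dots,y_k=\bar y$ such that
$$y_j+\sigma(y_j)\ge y_{j-1}+\varepsilon,\qquad y_0\ge L+A'-B+2\log M.\tag{17}$$
If $\sigma(\bar y)\ge\varepsilon$, take every $y_j=\bar y$. This works because (15) forces $\bar y>L+A'-B+\xi$.

Otherwise define $y_j$ by $I(y_j,\bar y)=k-j$. The integrand of $I$ is at least $1/\varepsilon$, so (15) gives
$$I(L+A'-B+\xi-2\varepsilon\log M,\ \bar y)>\tau+2\log M\ge k.$$
Thus the points $y_j$ exist, and $y_0$ satisfies its bound in (17). The integrand is nondecreasing, so the sequence is concave and $1\le(y_j-y_{j-1})/(\varepsilon-\sigma(y_j))$. This proves (17).

**Step 4: telescoping.** Put $q_j=e^{-x_j}$ and $\pi_j=e^{-y_j}$. The sequence $y_j-x_j$ is concave, and its endpoint values satisfy
$$y_0-x_0\ge L-B+2\log M\ge2\log M,\qquad y_k-x_k=L-\xi\ge2\log M.$$
Hence $\pi_j\le q_j/M^2$ for all $j$. By (16) and $\sigma_0\ge2/M$,
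$$g(q_{j-1})\le q_je^{-\sigma_0/M}\le q_j(1-M^{-2})\le q_j-\pi_j.$$
So (4) applies to $(\pi_j,q_j,q_{j-1})$. By (17), $e^\varepsilon g(\pi_j)\le\pi_{j-1}$. With $\theta=e^{-1/2}$ we obtain
$$\pi_jD_\theta(q_j)\le\pi_{j-1}D_\theta(q_{j-1})+\delta,\qquad j=1,\dots,k.$$

Since $\theta q_0=e^{-A'}\ge p$, accuracy gives $\pi_0D_\theta(q_0)\le\beta\pi_0/q_0\le\delta$. Therefore $\pi_kD_\theta(q_k)\le(k+1)\delta$. Finally, $\pi_k/q_k=e^\xi\delta$, so
$$w(e^{-z})-w(e^{-z-1/2})\le(k+1)e^{-\xi}\le2M^{-3}.$$
This contradicts (14). ∎

### B.3 Proof of Corollary 3

We have $L\ge B\ge4\xi$, so (6) holds at $A'=A$ for some $z$. Put
$$L_1=L-\xi,\qquad A_1=A-2\xi,\qquad B_1=B-4\xi.$$
These parameters are in the allowed range. They have the same $Z$, because Step 1 above shows that $\sigma(A)<\varepsilon+1$. Their slack $\xi_1$ is therefore at most $\xi$, and $L_1\ge2\xi_1$. Moreover,
$$L_1+A_1-B_1=L+A-B+\xi,\qquad L_1+z=L+z-\xi,\qquad A_1+\xi_1\le A-\tfrac12.$$
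So (6) implies (5) for the new parameters. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

**The privacy curve.** Let $h$ be the hazard rate of the standard normal law. It is positive and increasing, and $h(t)\sim t$ as $t\to\infty$. For $\mu$-GDP,
$$\sigma(x)=\int_t^{t+\mu}h(s)\,ds,\qquad\text{where }\bar\Phi(t)=e^{-x}.$$
Thus $\sigma(x)/(\mu\sqrt{2x})\to1$ as $x\to\infty$, uniformly in $\mu\le1$. For $x\ge1/6$, this ratio lies between two positive absolute constants. Both statements also hold for the zCDP curve $\sigma(x)=\mu\sqrt{2x}+\mu^2/2$. Since GDP implies zCDP, it suffices to prove the upper bound for zCDP and the lower bound for GDP.

Set $\varepsilon=c\mu\sqrt{2L}$ for a fixed $c>0$. Then $Z=O(L+\mu^{-2})$ regardless of $m$, and so
$$\xi=O\big((1+\mu\sqrt L)(\log L+\log(1/\mu))\big)=o(L).$$
In particular, $L\ge2\xi$ eventually. Substitute $y=v^2L$ in $I$ and $x=t^2L$ in $J$, and multiply both by $\mu/\sqrt{2L}$. The integrand of $I$ converges pointwise to $v/(c-v)_+$. The integrand of $J$ is bounded and converges pointwise to $1$.

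**Upper bound.** Let $c>C$. Some $u\in(a,r)$ satisfies the inequality in (7) at a smaller value of $c$. Hence $c>\sqrt{1+u^2}$, and the inequality is strict at $c$. Take $z=u^2L$, which eventually lies in $[A,Z]$. By dominated convergence, (5) holds for large $L$, and Theorem 2(a) applies.

**Lower bound.** Suppose that $\varepsilon=c\mu\sqrt{2L}$ is achievable along a subsequence, and take $z$ from Theorem 2(b). The right side of (6) is finite. So, at $A'=A$, either the range of the left integral is empty or $\sigma(L+z-\xi)\le\varepsilon$. In both cases $z=O(L)$.

Pass to a subsequence on which $\sqrt{z/L}\to u\in[a,r]$. For any admissible $A'$ with $A'/L\to a'^2$, Fatou's lemma gives
$$\int_{\sqrt{1+a'^2-b^2}}^{\sqrt{1+u^2}}\frac{v\,dv}{(c-v)_+}\le u-a'.\tag{18}$$

Suppose first that $u>a$, and take $A'=A$. Any increase in $c$ makes (18) strict, and $u$ can then be decreased slightly into $(a,r)$. Hence $c\ge C$.

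Suppose instead that $u=a$. The choice $A'=A$ forces $b=0$, and so $a>0$. For $a'<a$, the substitution $v=\sqrt{1+t^2}$ turns (18) into
$$\int_{a'}^a\frac{t\,dt}{(c-\sqrt{1+t^2})_+}\le a-a'.$$
Letting $a'\uparrow a$ gives $c\ge a+\sqrt{1+a^2}$. This equals $C$ by item 1, which we prove next.

**Evaluating the constant.** Let $\Delta_c(u)$ be $u-a$ minus the integral in (7). Wherever it is finite,
$$\Delta_c'(u)=1-\frac{u}{c-\sqrt{1+u^2}}.$$
This derivative is positive below $u_c:=(c^2-1)/(2c)$ and negative above it. Also, $u_c>a$ exactly when $c>a+\sqrt{1+a^2}$. If $b=0$, then $\Delta_c(a)=0$, which proves item 1.

If $b>0$, then $\Delta_c(a)<0$. For $r=\infty$, the condition in (7) is then that $u_c>a$ and
$$\Delta_c(u_c)=c-a-v_0-c\log\frac{c-v_0}{u_c}\ge0.$$
This maximum is continuous and strictly increasing in $c$. It is negative at $c=a+\sqrt{1+a^2}$ and positive for large $c$. This proves (8). The constraint $u<r$ is inactive once $r>u_C$, which completes item 2.

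For $a=0$ and $b=1$ we have $v_0=0$, and (8) becomes $2c^2=e(c^2-1)$. Hence $C^2=e/(e-2)$ and $u_C^2=1/(e(e-2))<0.513$. This is item 3. ∎

### C.2 Proof of Proposition 5

If $b=0$, both constants equal $a+\sqrt{1+a^2}$.

If $b>0$, the expression defining $C_{\rm NB}$ tends to infinity as $u\downarrow a$ and as $u\to\infty$. Its infimum $c$ is therefore attained at a finite $u\in(a,r]$. With $v_1=\sqrt{1+u^2}$,
$$\int_{v_0}^{v_1}\frac{v\,dv}{c-v}<\frac{v_1^2-v_0^2}{2(c-v_1)}=\frac{u^2-a^2}{2u}\le u-a.$$
The strict inequality persists after slightly decreasing $c$ and $u$. Hence $C<C_{\rm NB}$. ∎
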